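# Approximation Theory of Convolutional Architectures Across Filter Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the approximation properties of linear dilated convolutional networks (CNNs) for time series depend on the filter size. Existing rates use a complexity measure tied to one filter size. We prove that a theory valid for two independent filter sizes can cover only recurrent structure. Suppose a target with memory $T$ is approximated to error $\epsilon$ by width-$M$ CNNs of two multiplicatively independent filter sizes, such as 2 and 3. Then it is approximated to error $20\epsilon$ by a linear recurrent network with delayed inputs, of size quasi-polynomial in $M$, $1/\epsilon$ and $\log T$. Conversely, CNNs of every filter size simulate such a network with linear overhead. We also construct targets for which the quasi-polynomial bound cannot be made polynomial. The main result is a form of Cobham's theorem that tolerates $\ell^2$ error and arbitrary layer-dependent real weights.

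## 1 Introduction

Dilated CNNs such as WaveNet (van den Oord et al., 2016) reach a memory of $T$ steps with about $\log T$ layers, which makes them a standard alternative to recurrent neural networks (RNNs). Jiang, Li and Li (2021) analysed them as approximators of linear functionals. They fix a filter size $l$, arrange the kernel of the target into a tensor by the base-$l$ digits of time, and estimate the error through the spectrum of that tensor. They conclude that CNNs and RNNs suit different targets.

Their complexity measure, and its refinement by Jiang and Li (2023), depend on $l$ as well as on the target. Since $l$ is the modeller's choice, one would like a notion of regularity of the target alone that guarantees efficient approximation whichever filter size is used. In this paper, we determine how many targets such a notion can cover.

Our main contributions are:

1. We prove that CNNs of two multiplicatively independent filter sizes can both be efficient on a target only if an RNN with delayed inputs is efficient on it. Up to quasi-polynomial overhead, this characterises the targets that CNNs approximate efficiently regardless of filter size.
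2. We show that the overhead cannot be polynomial, even for targets whose energy is spread almost evenly in time.

Section 2 reviews related work and Section 3 sets up the problem. The main theorem is in Section 4, and Section 5 gives the examples that delimit it. The appendix contains the proofs.

### 1.1 Notations and definitions

Logarithms are to base 2, $\|\cdot\|$ is the $\ell^2$ norm, $e(\xi)=\exp(2\pi i\xi)$, and $\widehat g(\xi)=\sum_t g(t)e(-t\xi)$. Integers $l,l'\ge2$ are *multiplicatively independent* if they are not powers of a common integer. Constants $c,C$ and implied constants depend only on the filter sizes.

A *$P$-block* is an interval $[nP,(n+1)P)$. The *unfolding* of $g:\mathbb N\to\mathbb R$ at $P$ is the matrix $(g(nP+i))_{n\ge0,\ 0\le i<P}$, and its rank is $\operatorname{rk}_P g$.

## 2 Related work

The functional approach to sequence models was introduced for RNNs by Li et al. (2021) and carried over to CNNs in the two papers above. Linear dilated CNNs are quantised tensor trains (Oseledets, 2011; Khoromskij, 2011). In that literature exponentials are known to have rank one, and rank bounds are available for smooth and band-limited functions (Lindsey, 2023). These works treat one base at a time.

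The closest earlier results concern automata. Cobham (1969) proved that a sequence automatic in two independent bases is eventually periodic, and Bell (2007) extended the theorem to regular sequences. Byszewski and Konieczny (2020) and Konieczny (2022) allow errors on sets of density zero. Mol et al. (2018) give a finite version, with a bound doubly exponential in the number of states. All of these use one finite rule, or one finite-dimensional space, at every digit. A CNN has fresh real weights in every layer, and an error of fixed size may affect every entry. To our knowledge, no Cobham-type approximation theorem was known in this setting.

Our proof borrows several ideas. Comparing overlapping blocks in two bases through their offsets is the idea of Krebs's (2021) proof of Cobham's theorem. Studying additive structure scale by scale follows Hochman (2014) and Shmerkin (2019). Linear forms in logarithms were used for effective two-base rigidity by Bourgain et al. (2009). The quasi-polynomial bound rests on a theorem of Sanders (2012).

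## 3 Problem formulation

### 3.1 Functional formulation

We use the setting of Jiang et al. (2021), with scalar inputs $\boldsymbol x\in\ell^2(\mathbb Z)$. A causal, time-homogeneous, continuous linear target has the form
$$H_t(\boldsymbol x)=\sum_{s\ge0}\rho(s)x(t-s),\qquad \rho\in\ell^2 .$$
The distance between two targets, as functionals, is the $\ell^2$ distance between their kernels. We therefore identify a target with $\rho$. It has *memory $T$* if $\rho$ vanishes outside $[0,T)$.

### 3.2 CNN and delayed RNN hypothesis spaces

A linear CNN with filter size $l$ and depth $D$ is given by
$$h_0=x,\qquad h_{k+1}(t)=\sum_{i=0}^{l-1}W_{k,i}\,h_k(t-il^k),$$
with scalar output $h_D$. Its *width* is the largest dimension of an $h_k$. If $t<l^D$ has base-$l$ digits $t_0,\dots,t_{D-1}$, the kernel at $t$ is $W_{D-1,t_{D-1}}\cdots W_{0,t_0}$. We write $E_l(\rho,M)$ for the infimum of the error over CNNs of width at most $M$ and any depth.

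A *delayed RNN* of size $N$ is given by
$$h(t)=Wh(t-1)+\sum_{j=1}^N U_j\,x(t-\tau_j),\qquad y(t)=c^\top h(t).$$
Here $h(t)\in\mathbb R^N$, the delays $\tau_j\in\mathbb N$ are arbitrary, and $W$ has spectral radius below 1. We write $E_{\rm del}(\rho,N)$ for the infimum of the error over sizes at most $N$. The two targets by which Jiang et al. separate RNNs from CNNs, the exponential and the delayed impulse, both have size 1.

**Lemma 1.**

(a) *A finitely supported $g$ is the kernel of a CNN with filter size $l$ and width at most $M$ if and only if $\operatorname{rk}_{l^k}g\le M$ for all $k$.*

(b) *Restricting $g$ to an interval raises each $\operatorname{rk}_P g$ by at most 2, and by at most 1 if the interval starts at 0.*

(c) *The kernel $g$ of a delayed RNN of size $N$ has $\operatorname{rk}_Pg\le 2N$ for every $P$.*

Part (a) is the standard description of tensor-train ranks (Oseledets, 2011).

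## 4 Approximation theory for two filter sizes

### 4.1 Targets that suit every filter size

By Lemma 1, every target with finite memory satisfies
$$E_l(\rho,2N+1)\le E_{\rm del}(\rho,N)\qquad\text{for all } l\ge2. \tag{1}$$
Thus recurrent structure with delays is sufficient for efficient approximation at all filter sizes. Our main result is that it is also necessary, and that two filter sizes already force it.

### 4.2 The inverse theorem

**Theorem 2 (Two filter sizes).** *Let $l,l'$ be multiplicatively independent. Let $\rho$ have memory $2^K$, with $K\ge2$ and $\|\rho\|\le1$, and let $M\ge 1$ and $0<\epsilon\le\frac12$. If*
$$E_l(\rho,M)<\epsilon\quad\text{and}\quad E_{l'}(\rho,M)<\epsilon,$$
*then*
$$E_{\rm del}(\rho,N)\le20\epsilon\qquad\text{for some}\quad N\le \exp\!\big(C\log^{117}(MK/\epsilon)\big).$$

Equivalently, the theorem is a lower bound for CNNs. If $E_{\rm del}(\rho,N)>20\epsilon$, then at least one of the two filter sizes needs width
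$$M\ge\frac{\epsilon}{K}\,2^{c(\log N)^{1/117}}$$
to reach an error below $\epsilon$, at any depth. For a target with infinite memory, one applies the theorem to its truncation using Lemma 1(b), and adds the norm of the tail to the error.

Call a family $(\rho_K)$ of unit targets with memory $2^K$ *efficient* for an architecture if, for some constant $a$, size $\exp(a\log^a(K/\epsilon))$ always suffices for error $\epsilon$. Theorem 2 and (1) give the following characterisation.

**Corollary 3.** *For a family of targets, the following are equivalent:*

1. *It is efficient for CNNs of two multiplicatively independent filter sizes.*
2. *It is efficient for CNNs of every filter size.*
3. *It is efficient for delayed RNNs.*

We now explain the idea of the proof. Take comparable powers $P$ of $l$ and $Q$ of $l'$. Up to the error, the $P$-blocks of $\rho$ come from one $M$-dimensional space and the $Q$-blocks from another. Overlapping blocks are offset by $nP-n'Q$, so the same few patterns must fit together at many offsets. We use this in three steps.

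- **Offsets.** Baker's theorem shows that the offsets are well spread on enough ranges of scales.
- **Time.** The energy $\rho^2$ then has additive structure at many scales. This excludes fractal distributions, and leaves a few intervals on each of which $\rho$ is essentially bounded relative to its length.
- **Frequency.** On each such interval, the large sieve confines the spectrum to a few frequencies.

The outcome is a short sum of windowed sinusoids, which a delayed RNN realises.

**Remark 1.** A Diophantine input is unavoidable once errors are allowed. Suppose $P\ne Q$ are powers of $l,l'$ with $|P-Q|\le cP/D^2$, and put $w=\lfloor P/2D\rfloor$. Let $\rho$ be the normalised indicator of $\bigcup_{n<D}[nP,nP+w)$. Its ranks at powers of $l$ are at most 2. Replacing $nP$ by $nQ$ gives a kernel with ranks at most 2 at powers of $l'$, at squared distance at most $4c$ from $\rho$.

The unfolding of $\rho$ at $P-w$ has $D$ equal singular values, so $E_{\rm del}(\rho,N)^2\ge1-2N/D$. For small $c$, Theorem 2 therefore bounds $D$. It thus implies
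$$|P/Q-1|\ge\exp\big(-C(\log\log P)^{117}\big)$$
for large $P$, which is a Gelfond-type bound for a linear form in logarithms.

## 5 Comparison of filter sizes and delayed RNNs in terms of approximation

Two examples show that Theorem 2 needs both filter sizes and a super-polynomial bound.

**Example where one filter size out-performs the others.** Let $r(t)=(-1)^{\sum_i t_it_{i+1}}$ be the Rudin–Shapiro sequence, where the $t_i$ are the binary digits of $t$.

**Proposition 4.** *Let $T$ be a power of 4 and $\rho=T^{-1/2}r\mathbf 1_{[0,T)}$. Then $E_2(\rho,2)=0$, while for every odd $l'\ge3$,*
$$E_{l'}(\rho,M)^2\ge1-\frac{2(l'+1)M}{\sqrt T}.$$

Width $\sqrt T$ represents every target with memory $T$. Changing the filter size from 2 to 3 thus turns one of the easiest targets into one of the hardest. Shallit (1996) proved bounds of this kind for exact computation of other sequences by automata.

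By (1), delayed RNNs also need size of order $\sqrt T$ for this target. Since $E_4(\rho,2)=0$ as well, multiplicative independence cannot be dropped from Theorem 2.

**Example where two filter sizes out-perform delayed RNNs.** The next target is a product of slow oscillations. In either base, each factor depends, up to a small error, on its own range of digits. The widths therefore do not multiply, although the numbers of frequencies do.

**Theorem 5.** *Let $l,l'\ge2$, $n\ge1$ and $0<\epsilon\le\frac12$, and let $M\ge2$ be a power of 2. There is a unit target $\rho$ with memory $T=2^K$, where $K=O(4^n(n\log M+\log\frac1\epsilon))$, such that $\rho(t)^2\le K/T$ for all $t$ and*
$$E_l(\rho,2M+1)<\epsilon,\qquad E_{l'}(\rho,2M+1)<\epsilon,\qquad E_{\rm del}\big(\rho,\tfrac14(2M)^n\big)>\tfrac12 .$$

Take $M=2^n$ and $\epsilon=1/40$. Then $\log(MK/\epsilon)=O(n)$, while a delayed RNN needs size at least $2^{n^2-1}$. Hence the exponent 117 in Theorem 2 cannot be lowered below 2.

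## 6 Conclusion

We determined how far the approximation theory of linear dilated CNNs can be freed from the filter size. Up to quasi-polynomial overhead, the targets that suit two independent filter sizes are exactly those that suit RNNs with delays. Any larger advantage of a CNN is lost at every independent filter size.

We have not optimised the exponent, whose best value lies between 2 and 117. The bound is informative when $\log(M/\epsilon)$ is below a small power of $\log T$. This includes, for large $T$, the case where the width and the inverse error are polynomial in the depth. Much larger widths and nonlinear activations are not covered.

# Appendix

## A Tools from number theory and additive combinatorics

**Theorem A.1** (Baker and Wüstholz, 1993). *Let $\alpha_1,\alpha_2,\alpha_3$ be positive rationals, with the numerator and denominator of $\alpha_i$ at most $A_i$, where $A_i\ge2$. Let $b_i$ be integers with $|b_i|\le B$, where $B\ge2$. If $\prod\alpha_i^{b_i}\ne1$, then*
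$$\Big|\prod\alpha_i^{b_i}-1\Big|\ge\exp(-C\log A_1\log A_2\log A_3\log B).$$

**Theorem A.2** (Montgomery and Vaughan, 1974).

(a) *If the $\xi_i$ are $\eta$-separated modulo 1, then $\sum_{t=0}^{n-1}|\sum_ic_ie(\xi_it)|^2$ differs from $n\sum|c_i|^2$ by at most $\eta^{-1}\sum|c_i|^2$. By duality, $\sum_i|\widehat\varphi(\xi_i)|^2\le(n+\eta^{-1})\|\varphi\|^2$ for $\varphi$ supported in $[0,n)$.*

(b) *If the reals $s_i$ are $R$-separated and $I$ is an interval of length $1/R$, then*
$$\sum_i\Big|\int_I\Phi(\xi)e(-s_i\xi)\,d\xi\Big|^2\le\frac2R\int_I|\Phi|^2 .$$

A *progression* of dimension $d$ is a set $\Gamma=\{\sum_{i=1}^d n_i\gamma_i:|n_i|\le L_i\}\subset\mathbb Z$ in which all the listed sums are distinct.

**Theorem A.3** (Sanders, 2012, Theorem 1.1). *If $A\subset\mathbb Z$ is finite and nonempty, and $|A+A|\le2^\kappa|A|$ with $\kappa\ge1$, then $2A-2A$ contains a progression of dimension $O(\kappa^6)$ and size at least $2^{-O(\kappa^7)}|A|$.*

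**Corollary A.4.** *Let $\kappa,D\ge1$, and let $U,Y,V\subset\mathbb Z$ have size at most $2^\kappa D$. Suppose that $u+y\in V$ for at least $2^{-\kappa}D^2$ pairs $(u,y)\in U\times Y$. Then some translate of a progression of dimension $O(\kappa^6)$ and size at most $2^{O(\kappa)}D$ contains at least $2^{-O(\kappa^7)}D$ elements of $U$.*

*Proof.* The Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Theorem 2.29) gives $A\subset U$ and $B\subset Y$, both of size at least $2^{-O(\kappa)}D$, with $|A+B|\le2^{O(\kappa)}D$. The Plünnecke–Ruzsa inequalities bound $|A+A|$ and $|3A-2A|$ by $2^{O(\kappa)}D$. Take $\Gamma\subset2A-2A$ from Theorem A.3. Since $\sum_{z\in A+\Gamma}|A\cap(z-\Gamma)|=|A||\Gamma|$, some translate contains at least $|A||\Gamma|/|3A-2A|$ elements of $A$. ∎

Finally, we use a standard property of the Rudin–Shapiro sequence (Rudin, 1959). If $P$ is a power of 2, every $P$-block of $r$ is, up to sign, one of two sequences $p,q$ satisfying
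$$|\widehat p|^2+|\widehat q|^2=2P. \tag{2}$$

## B Proofs

### B.1 Proof of Lemma 1

(a) Splitting the matrix product after $k$ factors shows that the rank is at most $M$. Conversely, let $g\ne0$ be supported in $[0,l^D)$, and let $\mathcal R_k$ be the row space of its unfolding at $l^k$. Every vector in $\mathcal R_{k+1}$ is a concatenation of $l$ vectors in $\mathcal R_k$. Choose bases of these spaces, taking $\{1\}$ for $\mathcal R_0$ and $\{g\}$ for $\mathcal R_D$. The coefficients of the concatenations are the matrices $W_{k,i}$.

(b) Every row is kept or set to zero, except those cut by an endpoint.

(c) If no delay lies in $(nP,(n+1)P)$, then row $n$ is $(c^\top W^ih)_{i<P}$ for some $h\in\mathbb R^N$. There are at most $N$ other rows. ∎

### B.2 Offsets between the two grids

Sections B.2 to B.5 prove Theorem 2. Throughout, $m=\log(MK/\epsilon)$. We fix width-$M$ CNN kernels $g,g'$ with filter sizes $l,l'$, each within $\epsilon$ of $\rho$. At a scale $k$, we let $P$ and $Q$ be the least powers of $l$ and $l'$ that are at least $2^k$.

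An integer $\delta\in[1,k]$ is *admissible at $k$* if, for any intervals $I$ and $I'$ of lengths $2^{k+\delta}$ and $2^{k-\delta}$, at most 15 integer pairs $(n,n')$ satisfy $nP\in I$ and $nP-n'Q\in I'$.

**Lemma B.1.** *There is $L=O(\log K)$ such that, whenever $1\le s\le k\le K$ are integers, some $\delta\in[s/L,s]$ is admissible at $k$.*

*Proof.* Put $\theta=P/Q$. Dirichlet's theorem gives coprime $b,q$ with $1\le q\le2^s$ and $|q\theta-b|\le2^{-s}$. Let $\delta=\max(1,\lfloor\log q\rfloor)\le s$.

The first condition confines $n$ to $3q$ consecutive integers. The second confines $n\theta-n'$ to an interval of length at most $2^{-\delta}\le\min(\frac12,\frac2q)$, so $n$ determines $n'$. For $0\le j<q$, the point $(n_0+j)\theta$ is within $1/q$ of $n_0\theta+jb/q$. Hence at most 5 of any $q$ consecutive $n$ qualify, and $\delta$ is admissible.

It remains to show that $s=O(\delta\log K)$. We may assume $2^s>l'$, so that $1\le b\le lq+1$. If $q\theta\ne b$, apply Theorem A.1 to $0<|\theta q/b-1|\le2^{-s}$. The exponents of $l,l'$ in $\theta$ are at most $K$, so $s=O(\log(2q)\log K)$.

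If $q\theta=b$, write $P=l^i$ and $Q=l'^{\,i'}$. The vectors of prime exponents $(v_p(l))_p$ and $(v_p(l'))_p$ are linearly independent, so
$$\log(bq)=\sum_p|iv_p(l)-i'v_p(l')|\log p\ge c(i+i')\ge c'k .$$
Thus $s\le k=O(\delta)$. ∎

### B.3 Structure in time

Let $\mu(t)=\rho(t)^2$ where $|\rho(t)|\le2\min(|g(t)|,|g'(t)|)$, and $\mu(t)=0$ elsewhere. Then $\mu\le4g^2$ and $\mu\le4g'^2$. Wherever $|\rho|>2|g|$ we have $|\rho|<2|\rho-g|$, and likewise for $g'$. The discarded energy is therefore at most $8\epsilon^2$.

**Proposition B.2.** *There are $N_1=2^{O(m^{115})}$, a partition $\mathcal J$ of $[0,2^K)$ into $O(KN_1)$ dyadic intervals, and a set $G$, such that $\|\rho-\rho\mathbf 1_G\|\le3\epsilon$ and*
$$\rho(t)^2\le N_1/|J|\qquad\text{for } J\in\mathcal J,\ t\in G\cap J .$$

We view $\mu$ as a measure. Let $I_j(t)$ be the dyadic interval of length $2^j$ containing $t$. The *profile* of a point $t$ in the support of $\mu$ is the non-decreasing function
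$$a_t(j)=\log\mu(I_j(t)),\qquad 0\le j\le K .$$
We will show that most profiles first rise with slope about 1 and then stay nearly constant. Put $\Lambda=CK^2/\epsilon^2$ with $C$ large.

**Regular points.** Let $\mathcal P,\mathcal P'$ be partitions such that each cell of $\mathcal P'$ meets $O(1)$ cells of $\mathcal P$, and let $\gamma$ be a measure of mass $O(1)$. Write $\mathcal P(t)$ for the cell containing $t$. Then
$$\gamma(\mathcal P'(t))\le\Lambda\,\mu(\mathcal P(t))\quad\text{outside a set of $\mu$-mass } O(1/\Lambda). \tag{3}$$
Indeed, a cell of $\mathcal P$ containing an exception has mass below $\gamma(c')/\Lambda$ for some cell $c'$ of $\mathcal P'$ meeting it, and we sum over $c'$.

Fix $1\le\delta\le k\le K$ and put $R=2^{k-\delta}$. Define
$$u(t)=\lfloor(t\bmod P)/R\rfloor,\qquad v(t)=\lfloor(t\bmod Q)/R\rfloor .$$
Let $B(t)$ be the $P$-block containing $t$, and let $c(t)$ be the part of it on which $u$ equals $u(t)$. Let $(\varphi_r)$ be an orthonormal basis of the row space of the unfolding of $g$ at $P$. Set
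$$\beta(u)=\sum_{\lfloor i/R\rfloor=u}\ \sum_r\varphi_r(i)^2,\qquad\text{so that}\quad\sum_u\beta(u)\le M.$$
For the measure $\gamma=g^2$, Cauchy–Schwarz gives $\gamma(c(t))\le\gamma(B(t))\beta(u(t))$. Two applications of (3) now give, outside mass $O(1/\Lambda)$,
$$\mu(I_{k-\delta}(t))\le\Lambda\mu(c(t))\le4\Lambda\gamma(B(t))\beta(u(t))\le4\Lambda^2\mu(I_k(t))\,\beta(u(t)). \tag{4}$$

Call $t$ *regular* if $\mu(t)\ge2^{-K}/\Lambda$ and, for all $k,\delta$, both (4) and its analogue for $g',Q,v$ hold. The other points have mass $O(K^2/\Lambda)$.

**Lemma B.3.** *Let $\delta\le\min(k,K-k)$ be admissible at $k$, and let $A$ be a set of regular points with $\mu(A)\ge1/\Lambda$. There are $X\subset A$ and $w_0\le w_1\le w_2$ with the following properties, where $D_-=w_1/w_0$ and $D_+=w_2/w_1$.*

(i) *For $t\in X$ and $i=0,1,2$, we have $w_i\le\mu(I_{k+(i-1)\delta}(t))<2w_i$.*

(ii) *The points of $X$ lie in distinct dyadic intervals of length $R$, and in $O(D_+)$ $P$-blocks.*

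(iii) *There are sets $U,V,Y\subset\mathbb Z$, with $|U|,|V|\le2^{O(m)}D_-$ and $|Y|=O(D_+)$, and a map $y:X\to Y$, such that $u(t)\in U$ and $u(t)+y(t)\in V$ on $X$. The pair $(u(t),y(t))$ takes at least $2^{-O(m)}D_-D_+$ values.*

*Proof.* Regular profiles take values in $[-K-\log\Lambda,0]$. Pigeonholing three of their values gives $A_1\subset A$, of mass at least $2^{-O(m)}$, on which (i) holds. By averaging, some dyadic interval $I$ of length $2^{k+\delta}$ meeting $A_1$ satisfies
$$\mu(A_1\cap I)\ge\mu(A_1)\mu(I)\ge2^{-O(m)}w_2.$$
Form $X$ by taking one point of $A_1\cap I$ from each dyadic interval of length $R$ that this set meets. Then $|X|\ge2^{-O(m)}D_-D_+$. Also $X$ meets at most $2D_+$ dyadic intervals of length $2^k$, which gives (ii).

For $t\in X$ put $n=\lfloor t/P\rfloor$, $n'=\lfloor t/Q\rfloor$ and $y(t)=\lfloor(nP-n'Q)/R\rfloor$. Only $O(D_+)$ pairs $(n,n')$ occur, so $Y=y(X)$ has size $O(D_+)$. Since
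$$t\bmod Q=(t\bmod P)+nP-n'Q,$$
we have $u(t)+y(t)\in\{v(t),v(t)-1\}$. By (4), $\beta(u(t))\ge1/(8\Lambda^2D_-)$, so $u$ takes at most $8M\Lambda^2D_-$ values on $X$. The same holds for $v$. This defines $U$ and $V$.

By admissibility, $y(t)$ determines $n$ up to $O(1)$ choices. In turn, $n$ and $u(t)$ determine $t\in X$ up to two choices. Hence $(u(t),y(t))$ takes at least $c|X|$ values. ∎

**Lemma B.4 (Profiles are nearly concave).** *There is $\kappa=Cm^4$ such that, outside a set of mass $O(K^2/\Lambda)$, each $a_t$ is within $\kappa$ of its least concave majorant.*

*Proof.* In Lemma B.3 there are at most $|U||V|$ pairs, so $D_+\le2^{O(m)}D_-$. Hence, for $\lambda=Cm$ with $C$ large, the regular points that violate
$$a_t(k+\delta)-2a_t(k)+a_t(k-\delta)\le\lambda \tag{5}$$
have mass below $1/\Lambda$. Otherwise we could take them as $A$. We discard these points for every $k$ and every admissible $\delta\le\min(k,K-k)$.

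Let $t$ be a remaining regular point, and let $\ell$ be the chord of $a_t$ over $[j_0,j_1]$. The function
$$\phi(j)=\ln\frac{(j-j_0+1)(j_1-j+1)}{j_1-j_0+1}$$
vanishes at both ends and is at most $\ln(K+1)$. At an interior point $k$, put $s=\min(k-j_0,j_1-k)$ and take $\delta$ from Lemma B.1. The second difference of $\phi$ with step $\delta$ is at most
$$-\delta^2/(s+1)^2\le-1/(4L^2).$$
By (5), the function $a_t-\ell+4L^2(\lambda+1)\phi$ has a negative second difference at $k$. It therefore has no interior minimum, and is non-negative. Thus $a_t\ge\ell-O(m^4)$ for every chord. ∎

**Lemma B.5 (No intermediate slopes).** *There is $F=O(m^{56})$ with the following property. Let $\delta\le\min(k,K-k)$ be admissible at $k$. Let $A$ be the set of regular $t$ for which some $\sigma\in(0,1)$ satisfies*
$$\sigma(1-\sigma)\delta\ge F,\qquad |a_t(j)-a_t(k)-\sigma(j-k)|\le2\kappa\quad\text{for } |j-k|\le\delta .$$
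*Then $\mu(A)<1/\Lambda$.*

*Proof.* Let $d=C\kappa^7$ and $F=C'd^2$, with $C$ and then $C'$ large. Suppose that $\mu(A)\ge1/\Lambda$, and apply Lemma B.3. Let $\sigma$ be the slope of one point of $X$, and put $D=2^{\sigma\delta}$. By (i), the slopes of all points of $X$ agree up to $O(\kappa/\delta)$. Hence $D_\pm=2^{O(\kappa)}D$, and
$$\mu(I_{k-\delta+j}(t))=w_02^{\sigma j+O(\kappa)}\qquad(t\in X,\ 0\le j\le\delta). \tag{6}$$

*Step 1: a progression.* Keep those $u\in U$ that occur in at least half the average number of pairs. They account for at least half of the pairs, and each occurs in at least $2^{-O(\kappa)}D$ of them. Corollary A.4 gives a progression $\Gamma$ of dimension at most $d$ and size at most $2^dD$, one translate of which contains at least $2^{-d}D$ of the kept elements.

These elements are the values of $u$ at no fewer than $2^{-d-O(\kappa)}D^2$ points of $X$. By (ii), a single $P$-block contains a set $Z$ of such points with $|Z|\ge2^{-2d}D$.

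*Step 2: differences of all sizes.* By (6), a dyadic interval of length $2^jR$, with $j\le\delta$, contains at most $2^{\sigma j+O(\kappa)}$ points of $Z$. Since $Z$ meets $O(1)$ dyadic intervals of length $2^k$, (6) also shows that it meets at most $2^{\sigma(\delta-j)+O(\kappa)}$ dyadic intervals of length $2^jR$.

Put $p=\lceil4d/\sigma\rceil$, which is at most $\delta$. If $j+p\le\delta$, some dyadic interval of length $2^{j+p}R$ contains at least
$$2^{\sigma(j+p)-2d-O(\kappa)}\ge2^{\sigma j+2d-O(\kappa)}$$
points of $Z$. Three dyadic intervals of length $2^jR$ cannot hold so many, so two of the points are more than $2^{j+1}R$ apart. Their $u$-values differ by an element of $\Gamma-\Gamma$ in $[2^j,2^{j+p}]$. We thus obtain
$$z_i\in\Gamma-\Gamma,\qquad 2^{ip}\le z_i\le2^{(i+1)p},\qquad 0\le i<\lfloor\delta/p\rfloor .$$

*Step 3: counting.* By successive division with remainder, every integer in $[0,2^\delta)$ is a sum $\sum c_iz_i$ with $0\le c_i\le2^{2p}$, plus a remainder in $[0,z_0)$. There are therefore at least $2^{\delta-p}$ distinct such sums. They are integer combinations of the generators of $\Gamma$, with each $L_i$ enlarged by a factor of at most $2K2^{2p}$. Hence
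$$2^{\delta-p}\le(2K2^{2p})^d\,2^{d+\sigma\delta}.$$
This gives $(1-\sigma)\delta=O(dp)$, that is, $\sigma(1-\sigma)\delta=O(d^2)$. For large $C'$ this is a contradiction. ∎

*Proof of Proposition B.2.* If $\mu$ has mass at most $\epsilon^2$, take $G=\emptyset$. Otherwise, let $G$ be the set of regular points outside all the exceptional sets of Lemmas B.4 and B.5. Its complement has $\mu$-mass $O(K^2/\Lambda)\le\epsilon^2$, so $\|\rho-\rho\mathbf 1_G\|^2\le9\epsilon^2$.

Fix $t\in G$, and let $\sigma_0\ge\dots\ge\sigma_{K-1}\ge0$ be the slopes of the least concave majorant of $a_t$. For $0<\vartheta\le\frac14$, consider either the run of indices with $\sigma_j\in[\vartheta,2\vartheta]$ or the run with $1-\sigma_j\in[\vartheta,2\vartheta]$. We claim that its length $n$ satisfies $n\vartheta=O(L^2F^2)$.

We may assume $n\vartheta\ge100$. Put $q=\lceil\sqrt{n\vartheta}\,\rceil$ and $s=\lfloor n/2q\rfloor$, so that $\vartheta s\ge\sqrt{n\vartheta}/5$. Among $q$ disjoint subruns of length $2s$, there is one on which the slope varies by at most $\vartheta/q$. Let $k$ be its centre and $\sigma$ one of its slopes. Since $s\vartheta/q\le1$,
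$$|a_t(j)-a_t(k)-\sigma(j-k)|\le\kappa+1\qquad\text{for } |j-k|\le s .$$
Take an admissible $\delta\in[s/L,s]$. Since $t\in G$, we have $F>\sigma(1-\sigma)\delta\ge\vartheta s/(2L)$. This proves the claim.

Indices with $\min(\sigma_j,1-\sigma_j)\le2/K$ contribute at most 2 to the following sum. Adding the claim over dyadic $\vartheta\ge1/K$ therefore gives
$$\sum_j\max\big(0,\min(\sigma_j,1-\sigma_j)\big)=O(m^{115}).$$
Let $j_*$ be the number of slopes that are at least $\frac12$. Then
$$a_t(K)-a_t(j_*)=O(m^{115}),\qquad a_t(j_*)-a_t(0)\ge j_*-O(m^{115}).$$
So, for a suitable $N_1=2^{O(m^{115})}$,
$$\mu(I_{j_*}(t))\ge1/N_1,\qquad\mu(t)\le N_12^{-j_*}. \tag{7}$$

Let $\mathcal J$ consist of the maximal dyadic subintervals of $[0,2^K)$ that are singletons or have mass below $1/N_1$. Their parents have mass at least $1/N_1$, so $|\mathcal J|\le2KN_1+1$. If $t\in G\cap J$, then by (7) the interval $I_{j_*}(t)$ is not strictly contained in $J$. Thus $|J|\le2^{j_*}$, and $\rho(t)^2=\mu(t)\le N_1/|J|$. ∎

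### B.4 Structure in frequency

Fix $J\in\mathcal J$ of length $2^{K'}\ge4$. In this subsection $g,g'$ are restricted to $J$, so their ranks are at most $M+2$. Write
$$b=\rho\mathbf 1_{G\cap J},\qquad g=b+\nu,\qquad g'=b+\nu' .$$
All these sequences have norm at most 3, and $b^2\le N_1/|J|$.

Let $\delta\le\min(k,K'-k)$ be admissible at $k$. We call the dyadic intervals of $\mathbb R/\mathbb Z$ of length $2^{-k}$ *cells*, and those of length $1/R=2^{\delta-k}$ *arcs*.

**Lemma B.6.** *Let $0<\tau<\frac14$ and $\Delta=\lceil N_1M^2\tau^{-5}\rceil$. There are a union $\Theta$ of cells, with $O(\Delta^2)$ cells in each arc, and a trigonometric polynomial $0\le\chi\le1$ of degree below $2^k$, with $\chi\ge\frac12$ off $\Theta$, such that the following holds. Every trigonometric polynomial $0\le\psi\le\chi$ of degree below $2^{k+1}$ satisfies*
$$\int\psi|\widehat b|^2\le4\int\psi\big(|\widehat\nu|^2+|\widehat{\nu'}|^2\big)+O(\tau).$$

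*Proof. Step 1: the multiplier.* Let $(\varphi_r)$ and $(\varphi'_r)$ be orthonormal bases of the row spaces of $g$ at $P$ and of $g'$ at $Q$. Put $U=\sum|\widehat{\varphi_r}|^2$ and $V=\sum|\widehat{\varphi_r'}|^2$. For a cell $c$, let $\omega(c)=2^{-k}\sup_cU$. For an arc $\mathfrak a$, let $\omega(\mathfrak a)$ be the sum of $\omega$ over its cells. Theorem A.2(a), applied separately to the even and the odd cells, gives $\sum_{\mathfrak a}\omega(\mathfrak a)=O(M)$.

Call a cell $c\subset\mathfrak a$ *heavy* if $\omega(c)>\omega(\mathfrak a)/\Delta$. Each arc has fewer than $\Delta$ heavy cells. Let $\Theta$ consist of the cells within $2\Delta$ places of a heavy cell. It has $O(\Delta^2)$ cells in each arc, because either $2^\delta\le2\Delta$ or only the heavy cells of that arc and its two neighbours contribute.

Let $\chi$ be the Fejér mean, of degree $2^k-1$, of the indicator of the points further than $\Delta2^{-k}$ from all heavy cells. The Fejér kernel has mass at most $1/(2\Delta)$ beyond this distance. Hence $\chi\le1/(2\Delta)$ on heavy cells, and $\chi\ge\frac12$ off $\Theta$. On heavy and other cells alike,
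$$\psi^2U\le2^k\omega(\mathfrak a)/\Delta\qquad\text{on }\mathfrak a. \tag{8}$$

*Step 2: few blocks interact.* Let $\Psi$ be the Fourier multiplier with symbol $\psi$. It is a positive semidefinite contraction, and it couples only times less than $2P$ apart. Define $\zeta(s)\ge0$ by
$$\zeta(s)^2=\sum_{r,r'}\Big|\int\psi\,\widehat{\varphi_r}\,\overline{\widehat{\varphi'_{r'}}}\,e(-s\xi)\,d\xi\Big|^2 .$$
It vanishes unless $s=O(2^k)$. Let $g_n$ and $g'_{n'}$ be the restrictions of $g$ and $g'$ to the $n$-th $P$-block and the $n'$-th $Q$-block. Then
$$|\langle\Psi g_n,g'_{n'}\rangle|\le\zeta(nP-n'Q)\,\|g_n\|\,\|g'_{n'}\| . \tag{9}$$

Let $nP$ range over an interval of length $2^{k+\delta}$, and let $n'$ range over $\mathbb Z$. By admissibility, the offsets $nP-n'Q$ split into $O(1)$ families that are $R$-separated. Split the integral into arcs, and apply Minkowski's inequality, Theorem A.2(b), (8) and Cauchy–Schwarz. This gives
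$$\Big(\sum_{n,n'}\zeta(nP-n'Q)^2\Big)^{1/2}\le C\sum_{\mathfrak a}\Big(\frac{2^\delta}{\Delta}\,\omega(\mathfrak a)\int_{\mathfrak a}V\Big)^{1/2}=O\big(M\sqrt{2^\delta/\Delta}\big).$$
Call a $P$-block meeting $J$ *resonant* if $\zeta(nP-n'Q)>\tau$ for some $n'$. Since $k+\delta\le K'$, there are $O(|J|2^{-k}M^2/(\Delta\tau^2))$ resonant blocks.

*Step 3: removing them.* Group the $P$-blocks into runs of $\lceil1/\tau\rceil$. By averaging over the starting position, we may assume that $\nu$ has energy $O(\tau)$ within distance $2P$ of the ends of the runs. Let $S$ be the union of the runs containing a resonant block, and let $S^+$ be its $2P$-neighbourhood. Then $|S^+|=O(|J|M^2/(\Delta\tau^3))$, so $\|b\mathbf 1_{S^+}\|=O(\tau)$. Now expand
$$\langle\Psi g,g'\rangle=\langle\Psi\mathbf 1_{S^c}g,g'\rangle+\langle\Psi\mathbf 1_Sb,g'\rangle+\langle\Psi\mathbf 1_S\nu,b\rangle+\langle\Psi\mathbf 1_S\nu,\nu'\rangle .$$
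The first term is $O(\tau)$ by (9), since each block has $O(1)$ partners with $\zeta\ne0$. The next two terms are $O(\|b\mathbf 1_{S^+}\|)=O(\tau)$.

For the last term, write $[f]=\langle\Psi f,f\rangle$. The choice of runs gives $\langle\Psi\mathbf 1_S\nu,\mathbf 1_{S^c}\nu\rangle=O(\tau)$, and hence $[\mathbf 1_S\nu]\le[\nu]+O(\tau)$. By Cauchy–Schwarz,
$$|\langle\Psi g,g'\rangle|\le\tfrac12([\nu]+[\nu'])+O(\tau).$$
On the other hand, expanding $g=b+\nu$ and $g'=b+\nu'$ gives
$$\operatorname{Re}\langle\Psi g,g'\rangle\ge\tfrac12[b]-\tfrac32([\nu]+[\nu']).$$
The lemma follows from these two inequalities. ∎

### B.5 Proof of Theorem 2

Fix $J$ as in Section B.4. Set $k_0=K'-1$ and $k_{i+1}=k_i-\delta_i$, where $\delta_i$ is given by Lemma B.1 with $s=\min(k_i,K'-k_i)$. Stop on reaching 0. While $k_i\ge K'/2$, the quantity $K'-k_i$ grows by a factor of at least $1+1/L$. Afterwards $k_{i+1}\le(1-1/L)k_i$. There are therefore $O(L\log K)=O(m^2)$ steps.

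Let $\Theta_i,\chi_i$ be given by Lemma B.6 for $(k_i,\delta_i)$, with $\tau=c\epsilon^2/(K|\mathcal J|)$. The arcs of each step are the cells of the next, and the last arc is the whole circle. Hence $\Theta=\bigcap_i\Theta_i$ consists of at most
$$N_2=(C\Delta^2)^{O(m^2)}=2^{O(m^{117})}$$
intervals of length $2/|J|$.

Put $\psi_i=\chi_i\prod_{j>i}(1-\chi_j)$, which has degree below $2^{k_i+1}$. The sum $\sum_i\psi_i=1-\prod_i(1-\chi_i)$ is at most 1 everywhere, and at least $\frac12$ off $\Theta$. Adding the inequalities of Lemma B.6 gives
$$\int_{\Theta^c}|\widehat b|^2\le8(\|\nu\|^2+\|\nu'\|^2)+O(K\tau). \tag{10}$$
This bounds the squared distance from $b$ to
$$b^*(t)=\mathbf 1_J(t)\int_\Theta\widehat b(\xi)e(t\xi)\,d\xi .$$

Let $t_0$ be the left end of $J$, and cut each interval of $\Theta$ into $q$ equal pieces. Write $e(t\xi)=e(t_0\xi)e((t-t_0)\xi)$, and in the second factor replace $\xi$ by the left end of its piece. This turns $b^*$ into a sum of at most $qN_2$ exponentials on $J$. The change is at most $(4\pi/q)|\Theta|^{1/2}$ pointwise, and hence $O(\sqrt{N_2}/q)$ in norm. Take $q=\lceil\sqrt{N_2/\tau}\,\rceil$, so that the squared change is $O(\tau)$. On intervals with $|J|\le2$, the sequence $b$ is already a sum of two exponentials.

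Now sum over $J\in\mathcal J$. The unrestricted kernels $g,g'$ are within $4\epsilon$ of $\rho\mathbf 1_G$. For small $c$, the bounds (10) therefore add up to at most $257\epsilon^2$, and the discretisation errors have total norm at most $\epsilon/2$. After taking real parts, $\rho$ is within
$$3\epsilon+\sqrt{257}\,\epsilon+\epsilon/2<20\epsilon$$
of a sum of $2^{O(m^{117})}$ terms $\operatorname{Re}(\alpha z^t)\mathbf 1_{[t_0,t_1)}(t)$ with $|z|=1$.

Each term is the kernel of the real part of the recursion
$$h(t)=zh(t-1)+\alpha z^{t_0}x(t-t_0)-\alpha z^{t_1}x(t-t_1),$$
which uses two real units and two delays. Moving $z$ slightly inside the unit circle makes the recursion stable and changes its finitely supported kernel by arbitrarily little. ∎

### B.6 Proof of Proposition 4

The block structure of $r$ and Lemma 1(a) give $E_2(\rho,2)=0$.

Let $P=\sqrt T$, and let $Q\in[P,l'P)$ be a power of $l'$. Consider the pairs $(n,n')$ for which the $n$-th $P$-block, with $n<P$, meets the $n'$-th $Q$-block. Each $n'$ occurs at most $l'+1$ times. The offsets $nP-n'Q$ are distinct, because $\gcd(P,Q)=1$ and $n<Q$.

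Let $\alpha$ and $v\in\mathbb R^Q$ be unit vectors. Split the following sum over these pairs. Cauchy–Schwarz, Parseval's identity and (2) give
$$\Big|\sum_{n',i}\alpha_{n'}v(i)\rho(n'Q+i)\Big|^2\le\frac{l'+1}{T}\int(|\widehat p|^2+|\widehat q|^2)|\widehat v|^2=\frac{2(l'+1)}{\sqrt T}.$$
This bounds every squared singular value of the unfolding at $Q$. The claim follows from Lemma 1(a) and the Eckart–Young theorem. ∎

### B.7 Proof of Theorem 5

*Construction.* Let $y$ be the least multiple of 4 above $C(n\log M+\log\frac1\epsilon)$, with $C$ large. Put
$$\eta=2^{-y},\qquad K=4^ny,\qquad k_i=K-4^{n-i}y\quad(0\le i\le n).$$
Let $P_i,Q_i$ be the least powers of $l,l'$ that are at least $2^{k_i}$. For $i\ge1$, Dirichlet's theorem gives integers $a_i,b_i$ with
$$1\le a_i\le2^{K-k_i}/\eta,\qquad|a_iQ_i/P_i-b_i|\le\eta2^{k_i-K}.$$
Then $\theta_i=a_i/P_i$ satisfies
$$|\theta_i-b_i/Q_i|\le\eta/T,\qquad 2^{-k_i}/l\le\theta_i\le\eta2^{-k_{i-1}} . \tag{11}$$
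Let $\Phi(x)=\sum_{j=1}^Mr(j-1)\cos(2\pi jx)$, so that $|\Phi|\le\sqrt{2M}$ by (2). Define
$$f(t)=\mathbf 1_{[0,T)}(t)\prod_{i=1}^n\Phi(\theta_it),\qquad\rho=f/\|f\| .$$

On $[0,T)$, the function $f$ is a sum of $Z=(2M)^n$ exponentials with coefficients $\pm2^{-n}$. Their frequencies are $\sum j_i\theta_i$ with $0<|j_i|\le M$. By (11), $\theta_{i+1}\le l\eta\theta_i$, so the distance $\omega$ between any two of these frequencies satisfies
$$1/(2l\eta T)\le\omega\le4M\eta . \tag{12}$$
By Theorem A.2(a), $\|f\|^2$ is within 1% of $TZ4^{-n}$. In particular, $\rho(t)^2\le2\cdot4^n/T\le K/T$.

*Approximation by CNNs.* In the $i$-th factor, replace $\theta_it$ by $(b_i/Q_i)\,Q_{i-1}\lfloor t/Q_{i-1}\rfloor$. By (11), this changes the argument by $O(\eta)$ on $[0,T)$. Since $|\Phi'|\le2\pi M^2$, the kernel $\rho$ changes by $O(n2^nM^2\eta)<\epsilon$ in norm.

The new $i$-th factor is $Q_i$-periodic and constant on $Q_{i-1}$-blocks. Take a power $Q$ of $l'$ with $Q_{i-1}\le Q\le Q_i$. The earlier factors depend only on $t\bmod Q$, and the later ones only on $\lfloor t/Q\rfloor$. The $i$-th factor has rank at most $2M$, hence so does the product. For $Q\ge Q_n$ the rank is at most 1. Truncation to $[0,T)$ adds at most 1, so Lemma 1 gives $E_{l'}(\rho,2M+1)<\epsilon$. The same argument with $a_i,P_i$ applies to $l$.

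*Lower bound for delayed RNNs.* Put $B_0=\eta^{1/2}T$. For each $\omega$ in (12), the number of integers $B\in[B_0,2B_0)$ for which $B\omega$ is within $\eta^{1/4}$ of an integer is at most
$$(B_0\omega+2)(2\eta^{1/4}/\omega+1)\le9\eta^{1/4}B_0 .$$
Since $9\eta^{1/4}Z^2<1$, there is a $B$ for which the frequencies, multiplied by $B$, are $\eta^{1/4}$-separated modulo 1.

The first $\lfloor T/B\rfloor$ rows of the unfolding of $f$ at $B$ factor as
$$\big(e(\xi Bj)\big)_{j,\xi}\ \operatorname{diag}(\pm2^{-n})\ \big(e(\xi i)\big)_{\xi,i},$$
where $\xi$ ranges over the frequencies. For both outer matrices, the separation of the nodes times the number of samples is at least 100. By Theorem A.2(a), the product has $Z$ singular values whose squares are at least $0.97\,T4^{-n}$.

By Lemma 1(c), a delayed RNN of size at most $Z/4$ has rank at most $Z/2$ at $B$. By the Eckart–Young theorem, its squared distance from $\rho$ is at least $0.97/2.02>\frac14$. ∎
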